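# Exact Constants in Rosenthal Inequalities for Even and for High Moments of Symmetric Statistics

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We find the least constants in the upper Rosenthal inequalities for symmetric statistics of any order $m$ in independent, not necessarily identically distributed random variables. The inequalities are written in a form that does not depend on the numbering of the variables. For degenerate kernels the constant is the $t$th absolute moment of a normalized Charlier polynomial of a Poisson variable. This is proved for all even $t$ and for all real $t$ above a threshold depending on $m$. For non-negative kernels the constant is found for all integer $t$ and for all real $t$ above the threshold.

Key words: best constant, Charlier polynomial, diagram formula, multiple Poisson integral, Rosenthal inequality, symmetric statistics

Rosenthal-type bounds for symmetric statistics are used in limit theorems, in the study of multiple stochastic integrals and in analysis on product spaces (see Giné *et al.*, 2000; Adamczak, 2006; Keller *et al.*, 2023; Adamczak & Kutek, 2024).

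For sums of independent random variables (r.v.s) the best constant in the inequality of Rosenthal (1970) is now known. Throughout, $N_\lambda$ is a Poisson r.v. with mean $\lambda$.

**Theorem 1** (Ibragimov & Sharakhmetov, 2002; Pinelis, 2015; Chen *et al.*, 2026)

*For $t\ge4$, the least $B(t)$ such that*
$$E\Big|\sum_i\xi_i\Big|^t\le B(t)\max\Big(\sum_iE|\xi_i|^t,\Big(\sum_iE\xi_i^2\Big)^{t/2}\Big)$$
*for all finite families of independent centred r.v.s is $E|N_1-1|^t$.*

The three papers cover even $t$, $t\ge5$ and $4<t<5$, respectively. For $2<t<4$ a different formula holds, due to Pinelis and Ivanisvili (see Chen *et al.*, 2026). For non-negative summands and $t\ge2$ the corresponding constant is $EN_1^t$ (Ibragimov & Sharakhmetov, 2001).

The starting point of this paper is the following second-order inequality.

**Theorem 2** (Ibragimov & Sharakhmetov, 1999, th. 6)

*Let $t\ge2$ and let $X_1,\dots,X_n$ be independent. Suppose that $Y_{ij}=Y_{ij}(X_i,X_j)$, $i<j$, have finite $t$th moments and $E(Y_{ij}|X_i)=E(Y_{ij}|X_j)=0$. Then, with positive constants depending only on $t$,*
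$$A(t)L\le E\Big|\sum_{i<j}Y_{ij}\Big|^t\le B(t)L,\tag{1}$$
*where $L$ is the largest of the numbers*
$$\sum_{i<j}E|Y_{ij}|^t,\quad\sum_iE\Big(\sum_{j>i}E(Y_{ij}^2|X_i)\Big)^{t/2},\quad\sum_jE\Big(\sum_{i<j}E(Y_{ij}^2|X_j)\Big)^{t/2},\quad\Big(\sum_{i<j}EY_{ij}^2\Big)^{t/2}.$$

The same paper treats non-negative kernels (see also Klass & Nowicki, 1997). Giné *et al.* (2000) proved such bounds for every order $m$ and showed that $B(t)^{1/t}$ has order $(t/\log t)^m$. Their estimates, and the refinements in the other papers cited in the first paragraph, are not exact in the factor exponential in $t$. Exact bounds are known for certain multilinear forms (Ibragimov *et al.*, 2001; de la Peña *et al.*, 2003). The first of these two papers notes that the exact constants for non-linear statistics are unknown, and we know of no later determination for general kernels.

Our aim is to determine these constants for general kernels of every order, for even exponents and for all sufficiently large real exponents.

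Let $2\le m\le n$ and let $X_1,\dots,X_n$ be independent r.v.s with values in a measurable space $\mathscr E$. For $\mathbf i=(i_1,\dots,i_m)\in\{1,\dots,n\}^m$ let $Y_{\mathbf i}\colon\mathscr E^m\to\mathbb R$ be measurable. We assume that the kernels are unchanged when the same permutation is applied to indices and arguments, and that $Y_{\mathbf i}=0$ if an index is repeated. We also write $Y_{\mathbf i}$ for $Y_{\mathbf i}(X_{i_1},\dots,X_{i_m})$ and assume $E|Y_{\mathbf i}|^t<\infty$. The kernels are *degenerate* if $E(Y_{\mathbf i}|X_{i_2},\dots,X_{i_m})=0$ a.s. for all $\mathbf i$. Put
$$T_n=\sum_{i_1<\dots<i_m}Y_{\mathbf i},$$
$$R_j(b)=\sum_{i_1,\dots,i_j}E\Big(\sum_{i_{j+1},\dots,i_m}E\big(|Y_{\mathbf i}|^b\,\big|\,X_{i_1},\dots,X_{i_j}\big)\Big)^{t/b},\qquad 0\le j\le m,\quad b=1,2,$$
where in $R_j(b)$ every index runs from $1$ to $n$. With $(x)_l=x(x-1)\cdots(x-l+1)$, the monic Charlier polynomial is
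$$C_m(x;\lambda)=\sum_{l=0}^m\binom ml(-\lambda)^{m-l}(x)_l .$$

For each $m\ge2$ and $\lambda>0$ there is a finite $t_0(m,\lambda)$ for which the next two theorems hold.

**Theorem 3**

*If the kernels are non-negative and $t$ is a positive integer or a real number $t\ge t_0(m,\lambda)$, then*
$$ET_n^t\le E\binom{N_\lambda}{m}^{t}\ \max_{0\le j\le m}\frac{R_j(1)}{\lambda^{j+(m-j)t}}.\tag{2}$$
*No smaller constant works for all $n$, even for identically distributed r.v.s and a common kernel.*

**Theorem 4**

*If the kernels are degenerate and $t$ is a positive even integer or a real number $t\ge t_0(m,\lambda)$, then*
$$E|T_n|^t\le E\Big|\frac{C_m(N_\lambda;\lambda)}{m!}\Big|^t\ \max_{0\le j\le m}\frac{R_j(2)}{\lambda^{j+(m-j)t/2}}.\tag{3}$$
*No smaller constant works for all $n$, even for identically distributed r.v.s and a common kernel.*

*Remark 1.* For $\lambda=1$ these are the Rosenthal inequalities with the plain maximum of $R_0,\dots,R_m$. Other values of $\lambda$ give the exact supremum of $E|T_n|^t$ when $R_0,\dots,R_m$ are bounded by the corresponding geometric progression. For $m=2$, the two middle terms of $L$ depend on the numbering of the variables. They are merged in $R_1(2)$, which does not.

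The first corollary gives the best constant in Sharakhmetov's inequality, quoted as th. 4 in Ibragimov & Sharakhmetov (1999). The second concerns (1) exactly as it stands.

**Corollary 1**

*Let $t\ge2$ be even, or let $t\ge t_0(2,1)$. The least $B(t)$ such that*
$$E\Big|\sum_{i<j}Y(X_i,X_j)\Big|^t\le B(t)\max\Big(n^2E|Y|^t,\ n^{t/2+1}E\big(E(Y^2|X_1)\big)^{t/2},\ n^t(EY^2)^{t/2}\Big)$$
*for all $n$, all i.i.d. $X_i$ and all symmetric degenerate $Y=Y(X_1,X_2)$ is $2^{-t}E|N_1^2-3N_1+1|^t$. For example, $B(4)=53/4$.*

**Corollary 2**

*Let $t\ge2$ be even, or let $t\ge t_0(2,2)$. The least $B(t)$ in (1) satisfies*
$$2^{-t}E|N_1^2-3N_1+1|^t\le B(t)\le2^{-t-1}E|N_2^2-5N_2+4|^t.$$

*Remark 2.* For integer exponents we expand the moment into diagrams and show that a constant kernel maximizes each term. Comparing moments diagram by diagram is a known method (see Major, 2005). Real exponents need more, since interpolation between even moments is not exact, and the higher even moment may be infinite. We interpolate Taylor remainders of truncated statistics. This loses a relative amount $O(\Delta\log t/t)$, where $\Delta$ measures the distance from a constant kernel. A stability estimate gains at least $c\Delta(\log t)^2/t$, which outweighs the loss for large $t$.

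We now set up the notation and the lemmas for the proofs. The two theorems are treated together, with $b=1$ for theorem 3 and $b=2$ for theorem 4. Positive constants $c,C$, the constants in $O(\cdot)$ and $\asymp$, and the meaning of "large $t$" depend only on $m$ and $\lambda$.

Let $(S,\mu)$ be a finite non-atomic measure space with $\mu(S)\ge1$. Integrals without a named measure are taken with respect to powers of $\mu$. Let $\eta$ be a Poisson process with intensity $\lambda\mu$, and let $\eta^{(l)}$ be the counting measure on its ordered $l$-tuples of distinct points. For symmetric $f$ on $S^m$ put
$$I(f)=\int f\,d\eta^{(m)}\quad(b=1),\qquad I(f)=\sum_{l=0}^m\binom ml(-\lambda)^{m-l}\iint f\,d\eta^{(l)}d\mu^{m-l}\quad(b=2).$$
Let $P(x)=(x)_m$ if $b=1$ and $P(x)=C_m(x;\lambda)$ if $b=2$. Write $M(p)=E|P(N_\lambda)|^p$. If $\mu(A)=1$, then $I(1_{A^m})=P(\eta(A))$ has the law of $P(N_\lambda)$.

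For a function $F$ on $S^r$ and $J\subset\{1,\dots,r\}$, let $F_J(x_J)$ be the $L_b$ norm of $F$ in the variables outside $J$. Call $F$ *$t$-admissible* if $\|F_J\|_t\le1$ for every $J$. For $J=\emptyset$ this means $\|F\|_b\le1$. For symmetric $f$ write $f_j=f_{\{1,\dots,j\}}$. Let $\mathscr K$ be the set of symmetric $t$-admissible functions on $S^m$, required to be non-negative if $b=1$.

A *diagram* $H$ with $p$ edges is a partition of a $p\times m$ array in which no block contains two cells of the same row. The rows are the *edges* and the blocks are the *vertices*. The *degree* of a vertex is its size, and $v(H)$ is the number of vertices. Let $\Pi_p$ be the set of diagrams with $p$ edges and all degrees at least $b$. Attach a variable to each vertex and put
$$\tau(H,f)=\int\prod_ef(x_e),$$
where $x_e$ lists the variables of the vertices meeting the edge $e$. The *weight* of a set of diagrams is the sum of $\lambda^{v(H)}$ over the set.

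**Lemma 1** (see Surgailis, 1984; Last *et al.*, 2014)

*If $p$ is a positive integer and $f\in L_p(\mu^m)$ is symmetric, then*
$$EI(f)^p=\sum_{H\in\Pi_p}\lambda^{v(H)}\tau(H,f).$$
*In particular, $\Pi_p$ has weight $EP(N_\lambda)^p$.*

This is the standard diagram formula. It requires absolute convergence of all diagram integrals, which holds here by Hölder's inequality because $\mu$ is finite.

The next lemma iterates the classical comparison with accompanying compound Poisson laws (see Utev, 1985).

**Lemma 2**

*Suppose that $b=1$, $t\ge1$ and the kernels are non-negative, or that $b=2$, $t\in\{2\}\cup[3,\infty)$ and the kernels are degenerate. Then there are $(S,\mu)$ as above and a symmetric $h$, non-negative if $b=1$, such that*
$$E|m!\,T_n|^t\le E|I(h)|^t,\qquad\|h_j\|_t^t=\lambda^{-j-(m-j)t/b}R_j(b),\quad0\le j\le m.$$

*Proof.* Adding variables with zero kernels, we may assume $n\ge\lambda$. Take $S=\{1,\dots,n\}\times\mathscr E\times[0,1]$. On the $i$th layer let $\lambda\mu$ be the product of the law of $X_i$ and Lebesgue measure. Let $h$ equal $Y_{\mathbf i}$ on the layers $i_1,\dots,i_m$, ignoring the coordinates in $[0,1]$. The formula for $\|h_j\|_t$ is immediate.

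In both cases $I(h)=\int h\,d\eta^{(m)}$ a.s., since for $b=2$ the other terms vanish by degeneracy. Thus $I(h)$ arises from $m!\,T_n$ when each $X_i$ is replaced by a Poisson(1) number of independent copies. We make these replacements one at a time. Given the other variables, $a+\xi_1$ is replaced by $a+\xi_1+\dots+\xi_{N_1}$, where the $\xi_l$ are i.i.d., non-negative if $b=1$ and centred if $b=2$.

Let $\varphi(x)=|x|^t$ and $a_l=E\varphi(a+\xi_1+\dots+\xi_l)$. This sequence is convex. For $b=1$ this follows from the convexity of $\varphi$. For $b=2$ the function $\varphi''$ is convex, so $x\mapsto E\varphi(x+\xi_1)-\varphi(x)$ is convex, and Jensen's inequality shows that $a_{l+1}-a_l$ is non-decreasing. Since $EN_1=1$, we get $Ea_{N_1}\ge a_1$. ∎

Write $\|F\|_{d_1,\dots,d_r}$ for the mixed norm obtained by taking first the $L_{d_r}$ norm in $x_r$, then the $L_{d_{r-1}}$ norm in $x_{r-1}$, and so on. The following lemma combines the log-convexity of these norms (Benedek & Panzone, 1961) with the vertex-by-vertex use of Hölder's inequality, as in Finner (1992).

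**Lemma 3**

*(a) If $F$ is $t$-admissible and $t\ge d_1\ge\dots\ge d_r\ge b$, then*
$$\|F\|_{d_1,\dots,d_r}\le\|F\|_b^{1/d_1-1/t}\le1.$$

*(b) Let $e_1,\dots,e_p$ be non-empty subsets of a finite set, each element $w$ of which lies in $d_w\in[b,t]$ of them. If $F^1,\dots,F^p$ are $t$-admissible, then*
$$\int\prod_\alpha|F^\alpha(x_{e_\alpha})|\le\prod_\alpha\|F^\alpha\|_b^{1/d(\alpha)-1/t}\le1,\qquad d(\alpha)=\max_{w\in e_\alpha}d_w.$$

*Proof.* (a) The case $t=b$ is trivial. Otherwise the non-decreasing vector $(1/d_1,\dots,1/d_r)$ is a convex combination $\sum_{j=0}^r\beta_jV_j$, where $V_j$ has $j$ entries $1/t$ followed by $r-j$ entries $1/b$. Here
$$\beta_0=\frac{1/d_1-1/t}{1/b-1/t}\ge\frac1{d_1}-\frac1t.$$
Apply Hölder's inequality to $|F|=\prod_j|F|^{\beta_j}$ in one variable after another. This bounds the mixed norm by $\prod_j\|F_{\{1,\dots,j\}}\|_t^{\beta_j}\le\|F\|_b^{\beta_0}$.

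(b) Integrate the variables in order of non-decreasing $d_w$. Exactly $d_w$ factors depend on $x_w$, and Hölder's inequality replaces each by its $L_{d_w}$ norm in $x_w$. The result is a product of mixed norms of the kind covered by (a). ∎

For large real $t$, let $k$ be the largest even integer not exceeding $t$. Put $q=k+4$ and define $\theta$ by $t=(1-\theta)k+\theta q$. Call a diagram *regular* if all its degrees are at most $t$.

**Lemma 4**

*For large $t$ there is $z\asymp(t/\log t)^m$ such that*
$$M(t)\ge(ct/\log t)^{mt},\qquad M(t+a)\asymp z^aM(t)\quad(-5\le a\le4),\tag{4}$$
$$(1-\theta)z^{t-k}M(k)+\theta z^{t-q}M(q)\le\Big(1+C\frac{\log t}t\Big)M(t).\tag{5}$$
*For integer $p\in[t-5,t+4]$, the irregular diagrams in $\Pi_p$ have weight at most $t^{-t/2}M(t)$. For some $\varepsilon=\varepsilon(m,\lambda)>0$, those with at most $\varepsilon t/\log t$ vertices have weight at most $2^{-t}M(t)$.*

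*Proof.* The zeros $\zeta_1,\dots,\zeta_m$ of $P$ are real and non-negative. For $b=2$ this holds because $P$ is an orthogonal polynomial for the Poisson law. For $x\ge\zeta:=1+\max\zeta_i$ put
$$\phi(x)=t\log P(x)+x\log\lambda-\lambda-\log\Gamma(x+1).$$
Then $\phi'(x)=t\sum_i(x-\zeta_i)^{-1}-\log x+O(1)$ and $-\phi''(x)\ge t/x^2$. So $\phi$ has its maximum at a point $x_*\sim mt/\log t$. Put $z=P(x_*)$. Since $|\phi''|\le1$ on $[x_*-1,x_*+1]$ and $x_*\log x_*=O(t)$,
$$M(t)\ge e^{\phi(x_*)-1}\ge(ct/\log t)^{mt}.$$

Let $u=|x/x_*-1|$. The bound on $\phi''$ for $x\le2x_*$, and concavity beyond that point, give
$$\phi(x)\le\phi(x_*)-t\min(u^2,u)/8.$$
An integer $x\ge\zeta$ contributes $e^{\phi(x)}(P(x)/z)^a\le e^{\phi(x)}(t+x)^{5m}$ to $z^{-a}M(t+a)$. Hence, for a large constant $\kappa$, the integers with $u>\kappa(\log t/t)^{1/2}$ contribute at most $M(t)/t$. The integers $x<\zeta$ contribute at most $C^t\le M(t)/t$.

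For the remaining integers, $P(x)/z=1+O((\log t/t)^{1/2})$. This gives (4). It also gives (5), because $(1-\theta)s^{k-t}+\theta s^{q-t}=1+O((s-1)^2)$ near $s=1$.

An irregular diagram is specified by a block of more than $t$ cells and a partition of the other cells. So there are at most $2^{mp}(mp)^{mp-t}$ of them. There are at most $(\varepsilon t/\log t)^{mp}$ diagrams with at most $\varepsilon t/\log t$ vertices. As $\lambda^{v(H)}\le C^t$, both weight bounds follow from (4). ∎

For $f\in\mathscr K$ define
$$G(x,x',x'')=\int f(w,x)f(w,x')f(w,x'')\,\mu(dw),\qquad x,x',x''\in S^{m-1},$$
and put $\gamma=\gamma(f)=1-\|G\|_b^b$.

**Lemma 5**

*Let $t\ge4$ and $f\in\mathscr K$. Then $G$ is $t$-admissible, so $0\le\gamma\le1$. There is a set $A$ with $\mu(A)=1$ and*
$$\Big|\int_{A^m}f\Big|\ge1-217m\gamma.$$

*Proof.* Let $J$ consist of $j_1,j_2,j_3$ variables from the three groups, and denote them by $y_1,y_2,y_3$. The inequalities of Minkowski and Hölder give
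$$G_J\le\int\prod_{l=1}^3f_{j_l+1}(w,y_l)\,\mu(dw)\le\prod_{l=1}^3\|f_{j_l+1}(\cdot,y_l)\|_3.$$
The $L_t$ norm of the right-hand side is a product of three norms of the form $\|f\|_{t,\dots,t,3,b,\dots,b}$. Each is at most 1 by lemma 3(a). So $G$ is $t$-admissible.

Put $d=f_1$. The case $J=\emptyset$ gives $\int d^3\ge\|G\|_b\ge1-\gamma$. By lemma 3(a), the integrals of $d^b$, $d^2$, $d^3$ and $d^4$ are at most 1.

Choose $A$ of measure 1 and $s\ge0$ such that $d\ge s$ on $A$ and $d\le s$ off $A$. Then $\int_Ad=s+\int(d-s)_+$. If $s\le1$, we have the pointwise inequality
$$(d-s)_+\ge(d-s)(3d^2-2d^3)=(3+2s)d^3-2d^4-3sd^2.$$
Integration gives
$$\int_Ad\ge1-5\gamma,\tag{6}$$
and (6) is trivial if $s>1$.

For $b=1$, (6) yields $\int_{A^c}d\le5\gamma$. Therefore
$$\int_{A^m}f\ge\int d-m\int_{A^c}d\ge1-5(m+1)\gamma.$$

For $b=2$ put $K(w,w')=\int f(w,x)f(w',x)\,\mu^{m-1}(dx)$. Then $|K(w,w')|\le d(w)d(w')$, $\iint K^4\le1$ and $\iint K^3=\|G\|_2^2=1-\gamma$. From $d^3\ge3d-2$ and (6) we get $\int_{A^c}d^3\le15\gamma$. Hence $\iint_{A^2}K^3\ge1-31\gamma$. The identity
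$$K+1-7K^3+5K^4=(K-1)^2(5K^2+3K+1)\ge0$$
now gives $\iint_{A^2}K\ge1-217\gamma$.

Let $\pi_l$ be the orthogonal projection in $L_2(\mu^m)$ onto the span of $1_A$ in the $l$th variable. Then $\|\pi_lf\|_2^2=\iint_{A^2}K$. The projections commute, so $1-\pi_1\cdots\pi_m\le\sum_l(1-\pi_l)$. Consequently
$$\Big(\int_{A^m}f\Big)^2=\|\pi_1\cdots\pi_mf\|_2^2\ge m\iint_{A^2}K-(m-1)\|f\|_2^2\ge1-217m\gamma.$$
Since $|\int_{A^m}f|\le1$, the assertion follows. ∎

**Lemma 6**

*For large $t$, $f\in\mathscr K$ and $p\in\{k,q\}$,*
$$\sum_{H\in\Pi_p\ \mathrm{regular}}\lambda^{v(H)}\big(1-\tau(H,f)\big)\ge c\min(\gamma,1/t)(\log t)^2M(p).$$

*Proof.* Two vertices are *neighbours* if they meet a common edge. Call a vertex a *tripod* if it has degree 3 and has $3(m-1)$ distinct neighbours, all of degree at most $(3m/\varepsilon)\log t$. Let $r(H)$ be the number of tripods.

In a regular $H$, choose greedily at least $r(H)/(3m)$ tripods, no two of which are neighbours. Integrate over their variables. Each chosen triple of factors $f$ becomes one factor $G$, and the other vertices keep their degrees. Lemmas 3(b) and 5 give
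$$|\tau(H,f)|\le\exp(-c\gamma r(H)/\log t).$$
Since $r(H)\le mp$, it follows that
$$1-\tau(H,f)\ge c\min(\gamma,1/t)\,r(H)/\log t.\tag{7}$$

It remains to count tripods. The weight of $\Pi_{p-3}$ is $EP(N_\lambda)^{p-3}\ge M(p-3)-C^t$, because $P$ is bounded below on $[0,\infty)$. By lemma 4, the regular diagrams $H_0\in\Pi_{p-3}$ with $v=v(H_0)>\varepsilon t/\log t$ have weight at least $M(p-3)/2$. At least $v/2$ vertices of such a diagram have degree at most $2mp/v$.

Choose three of the $p$ rows and place such an $H_0$ on the other rows. Join the first cells of the three chosen rows into a new vertex. Add their remaining $3(m-1)$ cells to distinct vertices of $H_0$ of degree at most $2mp/v$. The result is a regular diagram in $\Pi_p$ with a marked tripod, from which all the choices can be recovered. Therefore, by (4),
$$\sum_{H\in\Pi_p\ \mathrm{regular}}\lambda^{v(H)}r(H)\ge ct^3\Big(\frac t{\log t}\Big)^{3(m-1)}M(p-3)\ge c(\log t)^3M(p).$$
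Combining this with (7) proves the lemma. ∎

The last lemma concerns the Taylor remainder of $|x|^p$ for real $p\ge3$:
$$\begin{aligned}D_p(x,a)&=|x|^p-|a|^p-p|a|^{p-2}a(x-a)\\&=p(p-1)(x-a)^2\int_0^1(1-s)|a+s(x-a)|^{p-2}ds.\end{aligned}\tag{8}$$

**Lemma 7**

*For real $x,x',a$, $p\ge3$ and $y=\max(|x|,|a|)$,*
$$\tfrac14y^{p-2}(x-a)^2\le D_p(x,a)\le\tfrac12p^2y^{p-2}(x-a)^2,\tag{9}$$
$$D_p(x,a)\le(1+1/p)D_p(x',a)+2p^5y^{p-2}(x-x')^2.\tag{10}$$

*Proof.* The upper bound in (9) is clear from (8). For the lower bound, let $u\le1/2$ be the distance of $s$ from an endpoint of $[0,1]$ at which $|a+s(x-a)|=y$. Then $|a+s(x-a)|\ge(1-2u)y$ and $1-s\ge u$. It remains to note that
$$\int_0^{1/2}u(1-2u)^{p-2}du=\frac1{4p(p-1)}.$$

By convexity of $D_p(\cdot,a)$, the arithmetic–geometric mean inequality and (9),
$$\begin{aligned}D_p(x,a)-D_p(x',a)&\le p^2y^{p-2}|x-a|\,|x-x'|\\&\le\frac{D_p(x,a)}{p+1}+(p+1)p^4y^{p-2}(x-x')^2.\end{aligned}$$
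Rearranging gives (10). ∎

*Proof of theorems 3 and 4.* We begin with optimality. Let the $X_i$ be i.i.d. Bernoulli r.v.s with mean $\lambda/n$. Put $\xi_i=X_i$ if $b=1$ and $\xi_i=X_i-\lambda/n$ if $b=2$, and take $Y_{\mathbf i}=\xi_{i_1}\cdots\xi_{i_m}$ for distinct indices. Both $nE|\xi_1|^b$ and $nE|\xi_1|^t$ tend to $\lambda$, so $R_j(b)\to\lambda^{j+(m-j)t/b}$. Expanding the products and using the Poisson limit theorem, we see that $m!\,T_n$ converges in law to $P(N_\lambda)$. By Fatou's lemma, any valid constant is at least $M(t)/(m!)^t$.

For the inequalities (2) and (3), by lemma 2 and homogeneity it suffices to prove
$$E|I(h)|^t\le M(t),\qquad h\in\mathscr K.\tag{11}$$
Let $t$ be an integer, even if $b=2$. All degrees in $H\in\Pi_t$ lie in $[b,t]$, so $|\tau(H,h)|\le1$ by lemma 3(b). Lemma 1 gives (11).

From now on $t$ is a large real number and $h\in\mathscr K$.

*Step 1. Truncation and the reference kernel.* For $i\ge0$ put $y_i=2^{t+i}$ and
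$$h^{(i)}=h\cdot1\{h_J(x_J)\le y_i\text{ for all non-empty }J\}.$$
These functions are bounded, belong to $\mathscr K$ and satisfy $h^{(i)}_j\le h_j1\{h_j\le y_i\}$. Write $U=I(h)$, $U_i=I(h^{(i)})$ and $f=h^{(0)}$.

Take the set $A$ given by lemma 5 for $f$. If $b=2$, change the sign of $h$ if necessary so that $\int_{A^m}f\ge0$. Put
$$\delta=1-\int_{A^m}f\ge0,\qquad\Delta=\min(1,t\delta).$$
By lemma 5,
$$\min(\gamma(f),1/t)\ge c\Delta/t.\tag{12}$$
Let $A_0=A$ if $t\delta\le1$, and $A_0=\emptyset$ otherwise. Put $Z=I(1_{A_0^m})$.

For $1\le j\le m$ let $\rho_j$ be the measure on $S^j$ with density
$$D_t(h_j,1_{A_0^j})=h_j^t-1_{A_0^j}\big(1+t(h_j-1)\big).$$
As $\mu(A)=1$, Hölder's inequality gives
$$1-\delta\le\int_{A^m}|h|\le\int_{A^j}h_j\le1.\tag{13}$$
Together with $\int h_j^t\le1$, this shows that for either choice of $A_0$,
$$\rho_j(S^j)\le\Delta,\qquad\int_{\{h_j>y_0\}}h_j^t\le16\Delta.\tag{14}$$
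The second bound follows from the first and (9).

*Step 2. The truncation error.* Let $u=h-h^{(i)}$ and $\sigma_i=\sum_{j=1}^m\int_{\{h_j>y_i\}}h_j^2$. Then
$$\|u\|_b^b\le\sum_{j=1}^m\binom mj\int_{\{h_j>y_i\}}h_j^b\le Cy_i^{b-2}\sigma_i.$$
Since $u_j\le h_j$ and $h_0\le1$, for $0\le j\le m$ we have
$$\int u_j^2\le\sigma_i+y_i^{2-b}\|u\|_b^b\le C\sigma_i.$$
Lemma 1 with $p=2$ gives $EI(u)^2\le C\sum_{j=0}^m\int u_j^2\le C\sigma_i$. Summing a geometric series and using (14), we obtain
$$\sum_{i\ge0}y_i^{t-2}E(U-U_i)^2\le C\sum_{j=1}^m\int_{\{h_j>y_0\}}h_j^t\le C\Delta.\tag{15}$$

*Step 3. The linear term.* Let $u$ be $h$ or one of the $h^{(i)}$, and let $p\in\{k,t,q\}$. We claim that
$$E|I(u)|^p=ED_p(I(u),Z)+M(p)\Big(1-\Delta+O\Big(\Delta\frac{\log t}t\Big)\Big).\tag{16}$$
If $A_0=\emptyset$, then $Z=0$ and $\Delta=1$, so there is nothing to prove.

Let $A_0=A$. Then $\Delta=t\delta$ and $Z=P(N)$, where $N=\eta(A)$. By (14),
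$$\int_{A^m}|u-f|\le\sum_{j=1}^m\binom mj\int_{\{h_j>y_0\}}h_j\le Cy_0^{1-t}\Delta.$$
Given $N$, the points of $\eta$ in $A$ are i.i.d. with law $\mu|_A$, and they are independent of the Poisson process outside $A$. For $b=1$ this gives
$$E(I(u)|N)=Z\int_{A^m}u+\sum_{l<m}\binom ml(N)_l\lambda^{m-l}\int_{A^l\times(A^c)^{m-l}}u.$$
For $b=2$ the same computation gives $E(I(u)|N)=Z\int_{A^m}u$, because each variable outside $A$ contributes the factor $\lambda-\lambda$.

If $b=1$, then $u\ge f$, so the integral of $u$ outside $A^m$ is at most $\delta$. Also $(N)_l\le CZ^{1-1/m}$ when $l<m$ and $Z\ne0$, and $M(p-1/m)\le CM(p)\log t/t$ by (4). Thus, for both values of $b$,
$$E|Z|^{p-2}Z\,I(u)=M(p)\Big(1-\delta+O\Big(\delta\frac{\log t}t\Big)\Big).$$
Substituting this in the first line of (8), and using $p\delta=\Delta+O(\Delta/t)$, we get (16).

*Step 4. Even moments of the truncations.* Put
$$\varepsilon_i=2\sum_{j=1}^m\int_{\{h_j\le y_i\}}\max(h_j,1)^{q-t}\,d\rho_j.$$
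Since $2<q-t\le4$, (14) and a geometric series give
$$\sum_{i\ge0}y_i^{t-q}\varepsilon_i\le C\Delta,\qquad\varepsilon_0\le C16^t\Delta.\tag{17}$$

For $1\le j\le m$ write
$$h_j^q=D_q(h_j,1_{A_0^j})+1_{A_0^j}\big(1+q(h_j-1)\big).$$
By (8), the first term is at most $2\max(h_j,1)^{q-t}D_t(h_j,1_{A_0^j})$. The second term has integral at most 1 by (13), and it is non-negative where $h_j>y_i$. Hence
$$\int_{\{h_j\le y_i\}}h_j^q\le1+\varepsilon_i.$$
So $(1+\varepsilon_i)^{-1/q}h^{(i)}$ is $q$-admissible. Lemma 3(b), with $q$ in place of $t$, gives $|\tau(H,h^{(i)})|\le1+\varepsilon_i$ for every $H\in\Pi_q$. For regular $H$ we have the bound 1. Lemmas 1 and 4 therefore yield
$$EU_i^q\le M(q)+\varepsilon_it^{-t/2}M(t).$$
By (16),
$$ED_q(U_i,Z)\le2\Delta M(q)+\varepsilon_it^{-t/2}M(t).\tag{18}$$

For $i=0$ we also use lemma 6 and (12). All diagrams in $\Pi_k$ are regular. Hence, for $p\in\{k,q\}$,
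$$EU_0^p\le M(p)\Big(1-c\Delta\frac{(\log t)^2}t\Big)+C16^tt^{-t/2}\Delta M(t).$$
For large $t$, the negative term absorbs both the last term, by (4), and the error term in (16). Thus
$$ED_p(U_0,Z)\le\Delta M(p)\Big(1-c\frac{(\log t)^2}t\Big),\qquad p\in\{k,q\}.\tag{19}$$

*Step 5. Interpolation.* The weighted arithmetic–geometric mean inequality gives
$$|x|^{t-2}\le(1-\theta)z^{t-k}|x|^{k-2}+\theta z^{t-q}|x|^{q-2}.$$
Inserting it in the integral in (8), we find
$$D_t\le(1+C/t)\big[(1-\theta)z^{t-k}D_k+\theta z^{t-q}D_q\big].$$
By (19) and (5), for large $t$ and a smaller $c$,
$$ED_t(U_0,Z)\le\Delta M(t)\Big(1-c\frac{(\log t)^2}t\Big).\tag{20}$$

*Step 6. Removing the truncation.* Let $V=\max(|U|,|Z|)$. On the event $\{V\le y_0\}$, (10) gives
$$D_t(U,Z)\le(1+1/t)D_t(U_0,Z)+2t^5y_0^{t-2}(U-U_0)^2.$$
On $\{y_{i-1}<V\le y_i\}$, $i\ge1$, we use (9) and then (10) with exponent $q$:
$$D_t(U,Z)\le2t^2V^{t-q}D_q(U,Z)\le Ct^2y_i^{t-q}D_q(U_i,Z)+Ct^7y_i^{t-2}(U-U_i)^2.$$
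All the terms are non-negative, and $\sum_{i\ge1}y_i^{t-q}\le4^{-t}$. Summing over the events and applying (15), (17) and (18), we obtain
$$ED_t(U,Z)\le(1+1/t)ED_t(U_0,Z)+C\Delta\big(t^24^{-t}M(q)+t^{2-t/2}M(t)+t^7\big).$$
By (4), the last summand is at most $\Delta M(t)/t$ for large $t$. So (20) holds with $U$ in place of $U_0$ and a smaller $c$.

Finally, (16) with $u=h$ and $p=t$ gives
$$E|U|^t\le M(t)\Big(1-c\Delta\frac{(\log t)^2}t+C\Delta\frac{\log t}t\Big)\le M(t)$$
for large $t$. Every largeness condition above depends only on $m$ and $\lambda$. This proves (11) for $t\ge t_0(m,\lambda)$. ∎

*Proof of corollaries 1 and 2.* We have $C_2(x;1)=x^2-3x+1$ and $C_2(x;2)=x^2-5x+4$.

The three terms in corollary 1 dominate $R_2(2)$, $R_1(2)$ and $R_0(2)$. Each tends to 1 in the Bernoulli example with $\lambda=1$. So the corollary follows from theorem 4, and its last assertion follows from $E(N_1^2-3N_1+1)^4=212$.

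The lower bound in corollary 2 follows from the same example, since $L\le\max_jR_j(2)$. For the upper bound, note that $R_2(2)\le2L$ and $R_0(2)\le2^{t/2}L$. Minkowski's inequality gives $R_1(2)\le2^{t/2}L$. Thus for $\lambda=2$ the maximum in (3) is at most $L/2$. ∎

The threshold $t_0(m,\lambda)$ is effective, but we have not computed it. Below it, for non-integer $t$ in theorem 3 and for $t$ other than an even integer in theorem 4, the best constants are not determined here. The Bernoulli example shows that the values in (2) and (3) remain lower bounds for them.
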